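\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main Result}
\newtheorem{maincorollary}[theorem]{Main Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfK}{\mathbf K}
\newcommand{\bfP}{\mathbf P}
\newcommand{\bfV}{\mathbf V}
\newcommand{\clG}{\mathcal G}
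\newcommand{\clU}{\mathcal U}
\newcommand{\clW}{\mathcal W}
\newcommand{\p}{\partial}
\newcommand{\rmd}{\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ovol}{\overline{\mathrm{vol}}}

\begin{document}
\title[Stabilization of Navier--Stokes equations: a short proof]
{A short proof of the stabilization of 2D Navier--Stokes equations by
actuators with locally supported vorticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodrigues and Seifu proved that an explicit oblique projection feedback
stabilizes the Navier--Stokes equations, globally and at any prescribed
exponential rate, to any trajectory with vorticity bounded in~$W^{1,2}$.
The domain is a bounded convex polygon, Lions boundary conditions are imposed,
and the actuators are sufficiently many and spread over the domain.
A short proof of this theorem is given. The feedback is diagonal, and the
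Friedrichs inequality bounds its coefficients from below. An elementary
inequality on a convex cell and one energy estimate then finish the proof.
The argument gives an explicit sufficient number of actuators, valid for all
gains not smaller than the viscosity.
\end{abstract}

\maketitle

\section{Introduction}
Consider an incompressible fluid with viscosity~$\nu>0$ in a bounded convex
polygonal domain~$\Omega\subset\bbR^2$. Let~$\wh y$ be a reference velocity
field, which solves, for a body force~$f$ and a pressure~$\wh p$,
\begin{subequations}\label{sys-tar}
\begin{align}
&\p_t\wh y-\nu\Delta\wh y+(\wh y\cdot\nabla)\wh y+\nabla\wh p=f,
\qquad\diver\wh y=0,\\
&\clG\wh y|_{\p\Omega}=0,\qquad\wh y(0)=\wh y_0.
\end{align}
\end{subequations}
The boundary conditions are those of Lions: with~$\mathbf n$ the outward unit
normal,
\[
\clG y\coloneqq(y\cdot\mathbf n,\curl y),\qquad
\curl y\coloneqq\p_{x_2}y_1-\p_{x_1}y_2.
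\]

\subsection{Stabilization to trajectories}
We work in the spaces
\[
\bfH\coloneqq\{v\in L^2(\Omega)^2\mid\diver v=0,\
(v\cdot\mathbf n)|_{\p\Omega}=0\},\qquad
\bfV\coloneqq\bfH\cap W^{1,2}(\Omega)^2.
\]
The scalar product of~$\bfV$ is $(v,v')_\bfV\coloneqq(\curl v,\curl v')$,
where $(\cdot,\cdot)$ is that of~$L^2(\Omega)$, whose norm is
denoted~$\|\cdot\|$. The Stokes operator~$\bfA\colon\bfV\to\bfV'$ is defined by
$\langle\bfA v,v'\rangle\coloneqq(v,v')_\bfV$.

For each positive integer~$M$ we have actuators
$\Phi_1,\dots,\Phi_{M_\sigma}\in\bfV$, whose dependence on~$M$ is not
displayed. An input~$u\in\bbR^{M_\sigma}$ produces the force
$U_M^\diamond u\coloneqq\sum_ju_j\Phi_j$. A feedback
operator~$\bfK\colon\bfV\to\bbR^{M_\sigma}$ leads to the closed-loop system
\begin{subequations}\label{sys-K}
\begin{align}
&\p_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+U_M^\diamond\bfK(y-\wh y),
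\qquad\diver y=0,\\
&\clG y|_{\p\Omega}=0,\qquad y(0)=y_0.
\end{align}
\end{subequations}
The aim is to have, for a prescribed~$\mu>0$,
\begin{equation}\label{goal}
\|y(t)-\wh y(t)\|_\bfV\le\mathrm e^{-\mu(t-s)}\|y(s)-\wh y(s)\|_\bfV
\quad\text{for all }t\ge s\ge0\text{ and }y_0-\wh y_0\in\bfV.
\end{equation}

\subsection{The main stabilizability result}
Rodrigues and Seifu~\cite{RS} achieve~\eqref{goal} with the feedback
\begin{equation}\label{Feed}
\bfK=\bfK_M^\lambda\coloneqq-\lambda(U_M^\diamond)^{-1}
\bfP_{\clU_M}^{\wt\clU_M^\perp}\bfA\bfP_{\wt\clU_M}^{\clU_M^\perp}.
\end{equation}
Here~$\lambda>0$ is the gain, $\clU_M\coloneqq\linspan\{\Phi_j\}$, and
$\wt\clU_M\coloneqq\linspan\{\wt\Phi_j\}$ for auxiliary fields
$\wt\Phi_1,\dots,\wt\Phi_{M_\sigma}\in\bfV$. The symbol~$\bfP_F^{G^\perp}$
denotes the projection in~$\bfV$ onto~$F$ along the $\bfV$-orthogonal
complement of~$G$. Since~$\bfA$ maps~$\wt\clU_M$ into~$\bfH$, and not
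necessarily into~$\bfV$, the left projection in~\eqref{Feed} stands for its
unique continuous extension to~$\bfH$; see Lemma~\ref{L:diag}.

Our hypothesis on the target is the one in~\cite{RS}.

\begin{assumption}\label{A:tar}
The vorticity~$\wh w\coloneqq\curl\wh y$ satisfies
$\wh C\coloneqq\|\wh w\|_{L^\infty((0,+\infty),W^{1,2}(\Omega))}<+\infty$.
\end{assumption}

Our hypothesis on the actuators covers all the families constructed
in~\cite{RS}; see Example~\ref{Ex:RS}. We write
$\varphi_j\coloneqq\curl\Phi_j$ and $\wt\varphi_j\coloneqq\curl\wt\Phi_j$.

\begin{assumption}\label{A:act}
There are~$L>0$ and~$\alpha>0$ with the following property. For every~$M$,
the domain~$\Omega$ is, up to a null set, the disjoint union of open convex
cells $Q_1,\dots,Q_{M_\sigma}$ of diameter at most~$L/M$. The
functions~$\varphi_j\in L^2(Q_j)$ and~$\wt\varphi_j\in W^{1,2}_0(Q_j)$ vanish
outside~$Q_j$, and
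\begin{equation}\label{alpha}
(\varphi_j,\wt\varphi_j)\ne0,\qquad
\Bigl|\int_{Q_j}\varphi_j\,\rmd x\Bigr|\ge\alpha\vol(Q_j)^{\frac12}\|\varphi_j\|.
\end{equation}
\end{assumption}

Below, $C_\Omega$ is the constant in~\eqref{prod}, which depends only
on~$\Omega$. Strong solutions are defined in Section~\ref{S:vort}.

\begin{mainresult}\label{MR}
Let Assumptions~\ref{A:tar} and~\ref{A:act} hold. Given~$\mu>0$, set
\begin{equation}\label{thresholds}
\lambda_*\coloneqq\nu,\qquad
M_*\coloneqq\left\lceil\frac{2L}{\alpha}
\left(\frac{C_\Omega\wh C}{\nu}+\sqrt{\frac\mu\nu}\right)\right\rceil.
\end{equation}
For all~$M\ge M_*$, $\lambda\ge\lambda_*$, and $y_0-\wh y_0\in\bfV$,
system~\eqref{sys-K} with the feedback~\eqref{Feed} has a unique strong
solution, and~\eqref{goal} holds.

Furthermore, for every~$\ovol\in(0,\vol(\Omega)]$, Assumption~\ref{A:act} is
satisfied by families of~$M_\sigma=M^2$ actuators such that~$\curl\Phi_j$ is
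supported in the closure of an open set~$\omega_j\subseteq\Omega$, with
$\vol\bigl(\bigcup_{j=1}^{M^2}\omega_j\bigr)=\ovol$. These closures are
contained in~$\Omega$ if~$\ovol<\vol(\Omega)$.
\end{mainresult}

Neither threshold in~\eqref{thresholds} involves the other, so this
contains~\cite[Main Result~1.2]{RS}. When~$\ovol=\vol(\Omega)$, some closures
must reach~$\p\Omega$, whatever the construction, because a compact subset
of~$\Omega$ has volume less than~$\vol(\Omega)$.

The proof has three steps. Let~$z\coloneqq\curl(y-\wh y)$. First, the
feedback~\eqref{Feed} is diagonal:
\begin{equation}\label{diag}
u_j=-\lambda\gamma_j(z,\varphi_j),\qquad
\gamma_j\coloneqq\frac{\|\nabla\wt\varphi_j\|^2}{(\varphi_j,\wt\varphi_j)^2}.
\end{equation}
Second, the coefficients~$\gamma_j$ are automatically large, so large that
diffusion and feedback together control~$\|z\|$ with a constant of
order~$1/M$:
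\begin{equation}\label{poinc}
\|z\|\le\frac{2L}{\alpha M}\,E(z),\qquad
E(z)^2\coloneqq\|\nabla z\|^2+\sum_{j=1}^{M_\sigma}\gamma_j(z,\varphi_j)^2.
\end{equation}
Third, for~$\lambda\ge\nu$ the energy identity for~$z$ contains a dissipation
of at least~$\nu E(z)^2$, which absorbs the only other term.

We compare this with the proof in~\cite{RS}, the only previous one we know.
There, the projections are transferred to the vorticity by commutation lemmas,
and the state is split into two oblique components. One component is controlled
by a Poincar\'e-like constant, whose divergence as~$M\to+\infty$ is obtained by
reference to~\cite[Sect.~5]{Rod-sicon}. The other is controlled by a gain that
grows with~$\mu$ and~$\wh C$. Transport by the target is estimated through
$W^{2,2}$~regularity of the velocity and the Agmon inequality. None of these
steps is needed here. We prove~\eqref{diag} and~\eqref{poinc} from scratch,
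and quote only the textbook facts listed in Section~\ref{sS:spaces}.

\subsection{On observer design}
By~\eqref{diag}, the target enters the feedback only through the~$M_\sigma$
measurements $s_j\coloneqq(\wh w,\varphi_j)$. Thus~\eqref{sys-K} is also an
observer for~\eqref{sys-tar}, and we recover~\cite[Main Cor.~1.3]{RS}.

\begin{maincorollary}
Let Assumptions~\ref{A:tar} and~\ref{A:act} hold, and let~$\mu>0$,
$M\ge M_*$, and~$\lambda\ge\nu$. The observer obtained by writing the feedback
force in~\eqref{sys-K} as
$-\lambda\sum_j\gamma_j\bigl((\curl y,\varphi_j)-s_j\bigr)\Phi_j$
provides an estimate~$y$ of~$\wh y$ satisfying~\eqref{goal}.
\end{maincorollary}

\subsection{Related literature}
Local stabilization of the Navier--Stokes equations by finitely many internal
actuators goes back to~\cite{BT} for equilibria and to~\cite{BRS} for
trajectories. The global theorem, the feedback~\eqref{Feed}, and the use of the
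vorticity equation, where the quadratic term cancels, are taken
from~\cite{RS}. That paper builds on~\cite{Rod-aut,KRW}. It also observes that
the matrix~$[(\varphi_i,\wt\varphi_j)]$ is diagonal, and uses this to show that
the projections exist. For the expression of an oblique projection through such
a matrix, see~\cite[Lem.~2.8]{KR}.

The argument closest to ours is that of Azouani and
Titi~\cite[Prop.~2.1 and Thm.~2.1]{AT}, for a one-dimensional
reaction-diffusion equation. They feed back the averages over cells of
length~$h$, with a gain at least of order~$\nu h^{-2}$, and bound diffusion
plus feedback from below by a cellwise Poincar\'e inequality. We borrow this
scheme. Our contribution is to notice that~\eqref{Feed} is a feedback of this
kind, with the factor~$h^{-2}$ built into it for every admissible choice of
auxiliary functions.

Inequalities involving local averages are a standard tool for determining
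volume elements~\cite{JT} and for data assimilation~\cite{AOT}. Averages over
small discs are treated in~\cite[App.~A]{CO}. Symmetric nudging terms, which
need no upper bound on the gain, are analyzed in~\cite{GNT}. The integration
along segments in the proof of Lemma~\ref{L:poinc} is a classical way to obtain
the Poincar\'e inequality on a convex set.

Among later developments, \cite{PR} treats dynamic slip boundary conditions by
an orthogonal projection feedback. Its Theorem~5.2 also bounds diffusion plus
feedback from below, with the gain chosen after the partition. Oblique
projection feedbacks for stochastic parabolic equations are studied
in~\cite{AHR}.

\subsection{Contents and general notation}
Section~\ref{S:setting} lists the standard facts that we use and gives the
examples of actuators. In Section~\ref{S:vort} we compute the feedback and pass
to the vorticity. The proof is completed in Section~\ref{S:proof}, and
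Section~\ref{S:remarks} contains final comments.

We set~$H\coloneqq L^2(\Omega)$ and~$V\coloneqq W^{1,2}_0(\Omega)$, the latter
with norm~$\|\nabla\cdot\|$, and identify~$H$ with its dual. The symbols
$(\cdot,\cdot)$ and~$\|\cdot\|$ are also used for vector fields, and
$\|\cdot\|_Q$ is the norm of~$L^2(Q)$.

\section{Functional setting and examples of actuators}\label{S:setting}

\subsection{Function spaces}\label{sS:spaces}
Let~$A=-\Delta\colon V\to V'$ be the Dirichlet Laplacian and let
$\curl^*g\coloneqq(-\p_{x_2}g,\p_{x_1}g)$. Then $\curl\curl^*=-\Delta$ and,
integrating by parts,
\begin{equation}\label{ibp}
(\curl v,g)=(v,\curl^*g)\quad\text{for all }v\in\bfV\text{ and }g\in V.
\end{equation}
We use the following facts.
\begin{enumerate}
\item[(F1)] Since~$\Omega$ is Lipschitz and simply connected,
$\bfH=\curl^*V$; see~\cite[Ch.~I, Sect.~3.1]{GR}. In particular, $\bfV$ is
dense in~$\bfH$.
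\item[(F2)] Since~$\Omega$ is convex, $A^{-1}$ is bounded from~$H$
into~$W^{2,2}(\Omega)$; see~\cite[Thm.~3.2.1.2]{Gri}.
\item[(F3)] For~$T>0$, the space
$\clW_T\coloneqq\{z\in L^2((0,T),V)\mid\dot z\in L^2((0,T),V')\}$
embeds continuously into~$C([0,T],H)$ and compactly into~$L^2((0,T),H)$.
For~$z\in\clW_T$, the function~$\|z\|^2$ is absolutely continuous, with
derivative~$2\langle\dot z,z\rangle$;
see~\cite[Ch.~III, Lem.~1.2 and Thm.~2.1]{Tem}.
\end{enumerate}
By~(F1) and~(F2), the operator $S\coloneqq\curl^*A^{-1}$ is bounded from~$H$
into~$W^{1,2}(\Omega)^2$, and it is the inverse of~$\curl\colon\bfV\to H$. The
H\"older inequality and the embedding $W^{1,2}(\Omega)\hookrightarrow
L^4(\Omega)$ give a constant~$C_\Omega$ such that
\begin{equation}\label{prod}
\|g\,Sw\|\le C_\Omega\|g\|_{W^{1,2}(\Omega)}\|w\|
\quad\text{for all }g\in W^{1,2}(\Omega)\text{ and }w\in H.
\end{equation}
Moreover,
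\begin{equation}\label{cancel}
(g\,Sw,\nabla g)=0\quad\text{for all }g\in V\text{ and }w\in H.
\end{equation}
Indeed, for~$g\in C_c^\infty(\Omega)$ the left-hand side equals
$\frac12(Sw,\nabla(g^2))$ and~$\diver Sw=0$. The general case follows by
density, using~\eqref{prod}.

\subsection{The actuators}
It is enough to prescribe the vorticities, and then take
$\Phi_j\coloneqq S\varphi_j$ and~$\wt\Phi_j\coloneqq S\wt\varphi_j$.

\begin{example}[The families of {\cite[Sect.~2.2]{RS}}]\label{Ex:RS}
A rectangle is divided into~$M^2$ similar rectangles, a triangle is divided
into~$4^{M-1}$ similar triangles, and a general polygon is first triangulated.
Since~$2^{M-1}\ge M$, the cells have diameter at most~$\diam(\Omega)/M$. Each
triple $(Q_j,\varphi_j,\wt\varphi_j)$ is the image, under a similarity, of one
of finitely many reference triples~$(Q,\phi,\wt\phi)$. The functions
$\phi\in L^2(\mathcal O)$ and~$\wt\phi\in W^{1,2}_0(\mathcal O)$ are positive
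on an open set~$\mathcal O\subseteq Q$ and vanish elsewhere.
Hence~$(\varphi_j,\wt\varphi_j)>0$. The quotient
$\vol(Q_j)^{-\frac12}\|\varphi_j\|^{-1}\int_{Q_j}\varphi_j\,\rmd x$ is positive
and invariant under similarities, so it takes finitely many values. Thus
Assumption~\ref{A:act} holds, with~$\alpha$ the smallest of them.
\end{example}

\begin{example}[$M^2$ actuators with prescribed total volume]\label{Ex:vol}
Cut~$\Omega$ by vertical lines into~$M$ slices of equal width. Cut each slice
by horizontal lines into~$M$ pieces of equal height. This gives~$M^2$ nonempty
open convex cells~$Q_j$, each contained in a square of side~$\diam(\Omega)/M$.
Given~$\ovol\in(0,\vol(\Omega)]$, let
$\theta\coloneqq(\ovol/\vol(\Omega))^{\frac12}$, pick~$c_j\in Q_j$, and set
\[
\omega_j\coloneqq c_j+\theta(Q_j-c_j)\subseteq Q_j,\qquad
\varphi_j\coloneqq1_{\omega_j},\qquad
\wt\varphi_j\coloneqq\dist(\cdot,\bbR^2\setminus\omega_j).
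\]
Since~$\vol(\omega_j)=\theta^2\vol(Q_j)$, the sets~$\omega_j$ have total
volume~$\ovol$, and Assumption~\ref{A:act} holds with
$L=\sqrt2\diam(\Omega)$ and~$\alpha=\theta$. If~$\theta<1$, then
$\overline{\omega_j}\subset Q_j\subseteq\Omega$ by convexity.
\end{example}

\section{The vorticity equation}\label{S:vort}
Assumptions~\ref{A:tar} and~\ref{A:act} are in force from now on.

\subsection{The feedback operator is diagonal}

\begin{lemma}\label{L:diag}
The operator~\eqref{Feed} is well defined and, with~$\gamma_j$ as
in~\eqref{diag},
\[
(\bfK_M^\lambda v)_j=-\lambda\gamma_j(\curl v,\varphi_j)
\quad\text{for all }v\in\bfV\text{ and }1\le j\le M_\sigma.
\]
\end{lemma}

\begin{proof}
Let~$b_j\coloneqq(\varphi_j,\wt\varphi_j)\ne0$. The cells are disjoint, so
$(\Phi_i,\wt\Phi_j)_\bfV=b_j\delta_{ij}$. Hence both families are linearly
independent and, for~$v\in\bfV$,
\[
\bfP_{\wt\clU_M}^{\clU_M^\perp}v=\sum_j\frac{(\curl v,\varphi_j)}{b_j}\wt\Phi_j,
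\qquad
\bfP_{\clU_M}^{\wt\clU_M^\perp}v=\sum_j\frac{(v,\curl^*\wt\varphi_j)}{b_j}\Phi_j.
\]
Indeed, the first sum is the only~$q\in\wt\clU_M$ with~$v-q\in\clU_M^\perp$.
By~\eqref{ibp}, the second is the only~$q\in\clU_M$ with
$v-q\in\wt\clU_M^\perp$. The second formula is continuous in the norm
of~$\bfH$, so it also gives the extension to~$\bfH$. Again by~\eqref{ibp}, we
have $\bfA\wt\Phi_j=\curl^*\wt\varphi_j\in\bfH$. Since
$(\curl^*\wt\varphi_i,\curl^*\wt\varphi_j)=\|\nabla\wt\varphi_j\|^2\delta_{ij}$,
composing the three operators gives the claim.
\end{proof}

\subsection{Main result for the vorticity}
Let~$w\coloneqq\curl y$ and~$z\coloneqq w-\wh w$, so that~$y=Sw$
and~$\wh y=S\wh w$. As usual, we subtract~\eqref{sys-tar} from~\eqref{sys-K}
and eliminate the pressure by testing with smooth, compactly supported,
divergence free fields. As~$\Omega$ is simply connected, these are the
fields~$\curl^*g$ with~$g\in C_c^\infty(\Omega)$. The identity
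$(y\cdot\nabla)y=\frac12\nabla|y|^2+w\,(y_2,-y_1)$ gives
\[
\bigl((y\cdot\nabla)y,\curl^*g\bigr)=-(w\,Sw,\nabla g),
\]
and likewise for~$\wh y$. We also have
$w\,Sw-\wh w\,S\wh w=z\,Sw+\wh w\,Sz$. By Lemma~\ref{L:diag}, the tested
difference of the two systems is therefore
\begin{equation}\label{sys-z}
\langle\dot z,g\rangle+\nu(\nabla z,\nabla g)
+\lambda\sum_j\gamma_j(z,\varphi_j)(g,\varphi_j)
=\bigl(z\,S(\wh w+z)+\wh w\,Sz,\nabla g\bigr).
\end{equation}
We call~$y=\wh y+Sz$ a \emph{strong solution} of~\eqref{sys-K} if~$z\in\clW_T$
for all~$T>0$, $z(0)=\curl(y_0-\wh y_0)$, and~\eqref{sys-z} holds for almost
every~$t$ and all~$g\in V$. By~\eqref{prod}, all the terms make sense. The
requirement~$z(t)\in V$ expresses the boundary condition on the vorticity.

\begin{theorem}\label{T:vort}
Let Assumptions~\ref{A:tar} and~\ref{A:act} hold. Let~$\mu>0$,
$\lambda\ge\nu$, and~$M\ge M_*$, with~$M_*$ as in~\eqref{thresholds}. For
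every~$z_0\in H$, equation~\eqref{sys-z} has a unique solution
with~$z(0)=z_0$ and~$z\in\clW_T$ for all~$T>0$. It satisfies
$\|z(t)\|\le\mathrm e^{-\mu(t-s)}\|z(s)\|$ for all~$t\ge s\ge0$.
\end{theorem}

Since~$\|y-\wh y\|_\bfV=\|z\|$, Theorem~\ref{T:vort} is the first part of Main
Result~\ref{MR}. The second part is Example~\ref{Ex:vol}.

\section{Proof of the main result for the vorticity}\label{S:proof}

\subsection{A Poincar\'e-like inequality for diffusion plus feedback}

\begin{lemma}\label{L:poinc}
Inequality~\eqref{poinc} holds for all~$M$ and all~$z\in V$.
\end{lemma}

\begin{proof}
By density we may take~$z\in C_c^\infty(\Omega)$. Put~$h\coloneqq L/M$, fix a
cell, and drop its index~$j$.

The cell~$Q$ lies in a strip of width~$h$. Integration across the strip gives
the Friedrichs inequality $\|\wt\varphi\|\le h\|\nabla\wt\varphi\|$. Hence
$|(\varphi,\wt\varphi)|\le h\|\varphi\|\|\nabla\wt\varphi\|$, that is,
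\begin{equation}\label{gamma}
1\le h^2\gamma\|\varphi\|^2.
\end{equation}

For~$x,\xi\in Q$, we have
$(z(x)-z(\xi))^2\le h^2\int_0^1|\nabla z(rx+(1-r)\xi)|^2\,\rmd r$.
We integrate this over~$Q\times Q$. Exchanging~$x$ and~$\xi$ shows that the
ranges~$r<\frac12$ and~$r>\frac12$ contribute equally. For fixed~$r$ and~$\xi$,
the map $x\mapsto rx+(1-r)\xi$ has Jacobian~$r^2$ and, by convexity, sends~$Q$
into~$Q$. Since~$\int_{1/2}^1r^{-2}\,\rmd r=1$, we obtain
\begin{equation}\label{double}
\int_Q\int_Q(z(x)-z(\xi))^2\,\rmd\xi\,\rmd x\le2h^2\vol(Q)\|\nabla z\|_Q^2.
\end{equation}

Now consider the identity
\[
z(x)\int_Q\varphi\,\rmd\xi=(z,\varphi)+\int_Q(z(x)-z(\xi))\varphi(\xi)\,\rmd\xi.
\]
We square it, apply the Cauchy--Schwarz inequality to the last term, and
integrate over~$x\in Q$. Using~\eqref{double} and then~\eqref{gamma},
\begin{align*}
\Bigl(\int_Q\varphi\,\rmd\xi\Bigr)^2\|z\|_Q^2
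&\le2\vol(Q)(z,\varphi)^2+4h^2\vol(Q)\|\varphi\|^2\|\nabla z\|_Q^2\\
&\le4h^2\vol(Q)\|\varphi\|^2\bigl(\gamma(z,\varphi)^2+\|\nabla z\|_Q^2\bigr).
\end{align*}
By~\eqref{alpha}, it follows that
$\alpha^2\|z\|_Q^2\le4h^2\bigl(\gamma(z,\varphi)^2+\|\nabla z\|_Q^2\bigr)$.
Summing over the cells gives~\eqref{poinc}.
\end{proof}

\subsection{Proof of the decay estimate in Theorem~\ref{T:vort}}\label{sS:decay}
Let~$c\coloneqq C_\Omega\wh C$ and~$\varepsilon\coloneqq2L/(\alpha M)$. We
take~$g=z$ in~\eqref{sys-z}. By~\eqref{cancel}, the whole transport
term~$z\,S(\wh w+z)$ drops out, and~\eqref{prod} gives
\begin{equation}\label{energy}
\tfrac12\tfrac{\rmd}{\rmd t}\|z\|^2+\nu\|\nabla z\|^2
+\lambda\sum_j\gamma_j(z,\varphi_j)^2
=(\wh w\,Sz,\nabla z)\le c\|z\|\|\nabla z\|.
\end{equation}
We have~$\|\nabla z\|\le E(z)$ and, by Lemma~\ref{L:poinc},
$\|z\|\le\varepsilon E(z)$. Since~$\lambda\ge\nu$,
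\[
\tfrac12\tfrac{\rmd}{\rmd t}\|z\|^2\le-(\nu-c\varepsilon)E(z)^2.
\]
The condition~$M\ge M_*$ reads $\varepsilon^{-1}\ge c/\nu+\sqrt{\mu/\nu}$.
It gives both $\nu-c\varepsilon\ge\varepsilon\sqrt{\mu\nu}$ and
$\sqrt{\mu\nu}\ge\varepsilon\mu$. Therefore
\[
\tfrac12\tfrac{\rmd}{\rmd t}\|z\|^2\le-\mu\varepsilon^2E(z)^2\le-\mu\|z\|^2,
\]
and integration from~$s$ to~$t$ finishes the proof.\qed

\subsection{Existence and uniqueness}
This part is the usual Galerkin argument, included for completeness. It is
valid for all~$M$ and~$\lambda>0$. By uniqueness, it suffices to work on a
fixed interval~$(0,T)$, which we omit from the notation.

Let~$\Pi_n$ be the orthogonal projection in~$H$ onto the span of the first~$n$
eigenfunctions of~$A$. It is also orthogonal in~$V$. Let~$z_n(t)\in\Pi_nH$
solve~\eqref{sys-z} for all~$g\in\Pi_nH$, with~$z_n(0)=\Pi_nz_0$. This is an
ordinary differential equation with a quadratic right-hand side and bounded
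measurable coefficients. Its solution satisfies~\eqref{energy}, whence
\[
\tfrac{\rmd}{\rmd t}\|z_n\|^2+\nu\|\nabla z_n\|^2\le\nu^{-1}c^2\|z_n\|^2.
\]
Thus~$z_n$ exists up to time~$T$ and is bounded in~$L^\infty(H)\cap L^2(V)$.
By~\eqref{sys-z} and~\eqref{prod}, $\dot z_n$ is bounded in~$L^2(V')$.
By~(F3), a subsequence converges to some~$z\in L^\infty(H)$, weakly
in~$\clW_T$ and strongly in~$L^2(H)$, and~$z(0)=z_0$. For the only nonlinear
term, we write
\[
z_n\,Sz_n-z\,Sz=z_n\,S(z_n-z)+(z_n-z)\,Sz.
\]
By~\eqref{prod}, the first summand tends to zero in~$L^1(H\times H)$, and the
second tends to zero weakly in~$L^2(H\times H)$. Hence~$z$
solves~\eqref{sys-z}.

If~$z$ and~$z'$ are two solutions with the same initial state,
put~$d\coloneqq z-z'$. The difference of the right-hand sides
of~\eqref{sys-z} is
$\bigl(d\,S(\wh w+z)+(\wh w+z')\,Sd,\nabla g\bigr)$. Taking~$g=d$ and
using~\eqref{cancel}, \eqref{prod}, and the Young inequality, we find
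\[
\tfrac{\rmd}{\rmd t}\|d\|^2\le
\tfrac1{2\nu}C_\Omega^2\|\wh w+z'\|_{W^{1,2}(\Omega)}^2\|d\|^2.
\]
The coefficient is integrable on~$(0,T)$, so~$d=0$ by the Gronwall lemma. The
proof of Theorem~\ref{T:vort} is complete.\qed

\section{Concluding remarks}\label{S:remarks}

\subsection{On the gain}
For any~$\lambda>0$, the dissipation in~\eqref{energy} is at least
$\min\{\nu,\lambda\}E(z)^2$. Hence Main Result~\ref{MR} holds with an
arbitrary~$\lambda_*>0$, provided~$\nu$ is replaced by~$\min\{\nu,\lambda_*\}$
in the formula for~$M_*$. This does not mean that the feedback is weak.
By~\eqref{gamma}, it damps the component of~$z$ along~$\varphi_j$ with the
coefficient $\lambda\gamma_j\|\varphi_j\|^2\ge\lambda M^2/L^2$.

\subsection{On the scope of the argument}
The auxiliary functions enter the estimates only through~\eqref{gamma}. Thus
Theorem~\ref{T:vort} holds for every diagonal feedback
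$u_j=-\lambda\gamma_j(z,\varphi_j)$ whose coefficients satisfy that inequality.
The restrictions of~\cite{RS} remain. Only the vorticity of each actuator is
localized, and the supports must be spread over the whole domain. The proof is
also specific to two dimensions, since in three dimensions vortex stretching
adds a cubic term to~\eqref{energy}.

\begin{thebibliography}{99}

\bibitem{AHR}
B.~Azmi, J.~von der Heydt, and S.~S. Rodrigues.
Finite-dimensional feedback stabilization of nonautonomous stochastic parabolic
equations. arXiv:2607.14911, 2026.

\bibitem{AOT}
A.~Azouani, E.~Olson, and E.~S. Titi.
Continuous data assimilation using general interpolant observables.
\emph{J. Nonlinear Sci.}, 24:277--304, 2014.

\bibitem{AT}
A.~Azouani and E.~S. Titi.
Feedback control of nonlinear dissipative systems by finite determining
parameters -- a reaction-diffusion paradigm.
\emph{Evol. Equ. Control Theory}, 3:579--594, 2014. arXiv:1301.6992.

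\bibitem{BRS}
V.~Barbu, S.~S. Rodrigues, and A.~Shirikyan.
Internal exponential stabilization to a nonstationary solution for 3D
Navier--Stokes equations.
\emph{SIAM J. Control Optim.}, 49:1454--1478, 2011.

\bibitem{BT}
V.~Barbu and R.~Triggiani.
Internal stabilization of Navier--Stokes equations with finite-dimensional
controllers. \emph{Indiana Univ. Math. J.}, 53:1443--1494, 2004.

\bibitem{CO}
E.~Celik and E.~Olson.
Data assimilation using time-delay nudging in the presence of Gaussian noise.
arXiv:2201.12244, 2022.

\bibitem{GNT}
B.~Garc\'ia-Archilla, J.~Novo, and E.~S. Titi.
Uniform in time error estimates for a finite element method applied to a
downscaling data assimilation algorithm for the Navier--Stokes equations.
\emph{SIAM J. Numer. Anal.}, 58:410--429, 2020. arXiv:1807.08735.

\bibitem{GR}
V.~Girault and P.-A. Raviart.
\emph{Finite Element Methods for Navier--Stokes Equations}. Springer, 1986.

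\bibitem{Gri}
P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{JT}
D.~A. Jones and E.~S. Titi.
Determining finite volume elements for the 2D Navier--Stokes equations.
\emph{Phys. D}, 60:165--174, 1992.

\bibitem{KR}
K.~Kunisch and S.~S. Rodrigues.
Explicit exponential stabilization of nonautonomous linear parabolic-like
systems by a finite number of internal actuators.
\emph{ESAIM Control Optim. Calc. Var.}, 25:67, 2019.

\bibitem{KRW}
K.~Kunisch, S.~S. Rodrigues, and D.~Walter.
Learning an optimal feedback operator semiglobally stabilizing semilinear
parabolic equations. \emph{Appl. Math. Optim.}, 84, 2021. arXiv:2103.10482.

\bibitem{PR}
B.~Priyasad and S.~S. Rodrigues.
Stabilization of nonautonomous Navier--Stokes flows under dynamic slip boundary
conditions. arXiv:2602.10678, 2026.

\bibitem{Rod-sicon}
S.~S. Rodrigues.
Oblique projection exponential dynamical observer for nonautonomous linear
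parabolic-like equations. \emph{SIAM J. Control Optim.}, 59:464--488, 2021.

\bibitem{Rod-aut}
S.~S. Rodrigues.
Oblique projection output-based feedback exponential stabilization of
nonautonomous parabolic equations. \emph{Automatica}, 129:109621, 2021.

\bibitem{RS}
S.~S. Rodrigues and D.~A. Seifu.
Stabilization of 2D Navier--Stokes equations by means of actuators with locally
supported vorticity. arXiv:2309.07006, 2023.

\bibitem{Tem}
R.~Temam. \emph{Navier--Stokes Equations: Theory and Numerical Analysis}.
AMS Chelsea, 2001.

\end{thebibliography}
\end{document}
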